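\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{ht}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}

\title{Prediction with Expert Advice: The Price of\\ Forgetting a Fraction of the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $n$ experts and perfect memory, the optimal regret after $t$ rounds is asymptotically $\sqrt{t\ln n/2}$, so learning takes about $\ln n$ rounds. Cai et al.\ recently attained this bound at all times by combining learners that ignore the oldest $\delta$ fraction of the history. We ask what happens when a fixed fraction $\delta$ of the history really is unavailable at each round. If the oldest rounds are missing, the optimal leading constant is multiplied by exactly $\sqrt{(1+\sqrt\delta)/(1-\sqrt\delta)}$, whether or not the horizon is known. If each round misses its own random $\delta$ fraction, drawn in advance and known to both players, then learning takes $\exp(\Theta(\sqrt{\ln n}))$ rounds. Below this scale every algorithm can be forced to have regret $(1-o(1))t$. Above it, an anytime algorithm has regret $t^{1-\Omega(1)}$. Equivalently, the number of experts one can compete with over $T$ rounds is $T^{\Theta(\ln T)}$.
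\end{abstract}

\section{Introduction}

In prediction with expert advice~\cite{LW94,CBL06}, a learner repeatedly divides its trust among $n$ experts. In round $t$ it commits to a probability vector $p_t$, an adversary supplies losses $\ell_t\in[0,1]^n$, and the learner pays $\langle p_t,\ell_t\rangle$. The regret $R_T$ is the learner's total loss over $T$ rounds minus that of the best expert. Multiplicative Weights Update (MWU), tuned to $T$, has regret at most $\sqrt{T\ln n/2}$, and this constant is optimal for large $n$~\cite{CFHHSW97}. Cai, Gupta, Jiang, Liaw, Mehta, Velegkas and Wang~\cite{Cai26} recently obtained the same leading constant with an \emph{anytime} algorithm, one that is not told $T$.

Their algorithm discards part of the history. Every MWU instance that it consults in round $t$ was started no earlier than round $\lfloor\delta t\rfloor$, and only the weights of a master algorithm carry older information. In their analysis this costs a factor of about $1/(1-\sqrt\delta)$, which they remove by letting $\delta\to0$. Suppose instead that $\delta$ is fixed and that the restriction binds the whole algorithm. \emph{What is the true price of forgetting a $\delta$ fraction of the past, and does it matter which rounds are forgotten?}

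We describe the learner's memory by a \emph{recall graph} $G$ on the rounds, an instance of the temporal feedback graphs of Gatmiry and Schneider~\cite{GS24}. In a \emph{$G$-algorithm}, $p_t$ is a function of the losses of the earlier neighbors of $t$, and no other state is carried between rounds. Both players know $G$. We write $V_T(G,n)$ for the minimax regret of $G$-algorithms at a known horizon $T$.

One case is immediate. If the \emph{newest} $\delta$ fraction is missing, the last $\delta T$ or so rounds see nothing of one another. A single coin flip deciding which of two experts is right on these rounds then forces linear regret. We study the cases in which the missing rounds are the oldest ones or are scattered through the history.

\subsection{Our Contribution}

Throughout, $\delta\in(0,1)$ is fixed and constants in $O(\cdot)$ may depend on it. Let $G_\delta$ join rounds $s<t$ when $s>\delta t$, and put
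\[
\kappa(\delta):=\sqrt{\frac{1+\sqrt\delta}{1-\sqrt\delta}}=\frac{\sqrt{1-\delta}}{1-\sqrt\delta}.
\]
Forgetting the oldest rounds costs exactly this factor, and knowing the horizon does not reduce it.

\begin{theorem}\label{thm:old}
There is an anytime $G_\delta$-algorithm such that, on every loss sequence,
\[
R_t\le\left(\kappa(\delta)+O\Bigl(\Bigl(\frac{\ln\ln n}{\ln n}\Bigr)^{1/3}\Bigr)\right)\sqrt{\frac{t\ln n}{2}}\qquad\text{for all }t\ge1.
\]
Conversely, $\displaystyle\liminf_{n\to\infty}\liminf_{T\to\infty}V_T(G_\delta,n)\big/\sqrt{T\ln n/2}\ \ge\ \kappa(\delta)$.
\end{theorem}

For example, forgetting the oldest ninth of the history costs $\sqrt2$, the factor that~\cite{Cai26} removed. Our main result is that forgetting the same fraction in scattered places changes the scale of the problem.

\begin{theorem}\label{thm:main}
Let $G$ join each pair of rounds independently with probability $1-\delta$, and let $\lambda:=\ln\frac1{1-\delta}$. Almost surely there is a $t_0$ such that the following hold for every $n\ge2$.
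\begin{enumerate}
\item[(i)] If $t_0\le T\le\exp\bigl(\sqrt{\lambda\ln n}\bigr)$, then $V_T(G,n)\ge(1-1/\ln T)\,T$.
\item[(ii)] There is an anytime $G$-algorithm such that, on every loss sequence,
\[
R_t\le t^{0.995}\qquad\text{for all }t\ge\max\bigl\{t_0,\ \exp\bigl(8\sqrt{\lambda\ln n}\bigr)\bigr\}.
\]
\end{enumerate}
\end{theorem}

A learner that recalls a random $99\%$ of the past at each round therefore needs a number of rounds larger than any power of $\ln n$, but smaller than any power of $n$. In terms of the horizon, the transition occurs at $\ln n\asymp(\ln T)^2/\lambda$, with universal implied constants. We do not determine the sharp constant. The proof of (i) allows any factor below $\sqrt2$ in front of $\sqrt{\lambda\ln n}$, and the numbers $8$ and $0.995$ in (ii) are not optimized.

\subsection{High-Level Proof Overview}

Both lower bounds use decoys. Suppose that one expert is perfect. To hide it from round $t$, the adversary adds experts that are perfect on the neighbors of $t$ and bad elsewhere, in particular at $t$. But a neighbor $s$ of $t$ could now profit by following these decoys. They must be hidden in turn, by experts that are perfect on the common neighbors of $s$ and $t$. Continuing in this way produces one family of decoys for each clique. A random graph on $T$ rounds has $T^{O(\ln T)}$ cliques, which gives Theorem~\ref{thm:main}(i). The same construction on blocks of rounds gives the lower bound in Theorem~\ref{thm:old}. The matching algorithm adapts the grid of~\cite{Cai26}, with a master that is restarted frequently.

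For Theorem~\ref{thm:main}(ii), the learner exploits the fact that the adversary has too few experts to finish the hierarchy. We design a reference algorithm with perfect memory that bets on pairs $(i,B)$, meaning ``follow expert $i$ on the common neighbors of the set of rounds $B$''. Its level $j$ uses sets of size at most $j$. The total weight of any one expert on level $j$ is capped at $\beta^{-j}$, where $\beta$ is a fixed power of $T$.

When round $t$ estimates the record of $(i,B)$ from what it recalls, the number it obtains is the \emph{true} record of $(i,B\cup\{t\})$. So any spurious weight that it sees on level $j$ is at most $2\beta$ times some real weight on level $j+1$. In a random graph each expert can mislead far fewer than $T/\beta$ rounds, so the spurious weight is negligible for most $t$. The hierarchy can have $d=\Theta(\ln T)$ levels, and the last level needs no successor if $n\beta^{-d}\le1$. With shared randomness, most rounds can then replay the entire run of the reference algorithm exactly.

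\subsection{Related Work}

\emph{Bounded recall.} Schneider and Vodrahalli~\cite{SV24} study learners that see the last $M$ rounds. The optimal regret per round is $\Theta(\sqrt{\ln n/M})$, attained by periodic restarts or by averaging over restarts, whereas MWU on the sliding window fails. Theorem~\ref{thm:old} concerns a window that grows with time, and identifies the exact anytime constant.

\emph{General recall patterns.} The closest earlier work is that of Gatmiry and Schneider~\cite{GS24}. Their algorithm splits the losses among cliques of the graph, and they prove it optimal up to constants for transitive graphs. If cliques have size at most $\omega$, a guarantee obtained in this way is at best of order $T\sqrt{\ln n/\omega}$. Our random graph has $\omega=O(\ln T)$, so such a guarantee becomes nontrivial only after $n^{\Omega(1)}$ rounds and never saves a power of $T$. Theorem~\ref{thm:main}(ii) improves on both counts. The preprint~\cite{Dir26} studies how reversing a temporal feedback graph affects learnability. Clique covers also appear in cooperative learning with adversarial activations, where agents that treat all feedback alike can suffer linear regret~\cite{CCM20}. We know of no earlier result that locates the number of experts at which learning with random recall breaks down. It matters here that the losses may depend on $G$; subsampling that is hidden from the adversary can be handled by importance weighting~\cite{CLS05}.

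\emph{Techniques.} In Section~\ref{sec:old}, the geometric grid of MWU instances, and the observation that aggregating a few of them is free to leading order, come from~\cite{Cai26}. Our pairs $(i,B)$ are specialists, or experts with time selection functions~\cite{FSSW97,BM07}. Lemma~\ref{lem:sampler} is a variant of the sampler property of random graphs~\cite{Zuc97}. Correlated sampling is due to~\cite{Bro97,KT02,Hol09}. Using shared randomness to make runs on different samples agree is the idea behind replicable learning~\cite{ILPS22}. The new ingredient in the upper bound is the capped hierarchy, in which each level pays for the estimation errors of the level before it.

\section{Preliminaries and Problem Formulation}

Let $[n]:=\{1,\dots,n\}$. A recall graph is a simple undirected graph on $[T]$ or on the positive integers, and $s\sim t$ denotes adjacency. The empty set counts as a clique. Algorithm~\ref{alg:protocol} gives the protocol.

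\begin{algorithm}[ht]
\caption{Prediction with Expert Advice on a Recall Graph}\label{alg:protocol}
\vspace{3pt}
\textbf{Known to both players:} the graph $G$ and the number of experts $n\ge2$.\\
\textbf{for} $t=1,2,\dots$ \textbf{do}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The learner is shown $t$ and the indexed family $(\ell_s: s<t,\ s\sim t)$.
\item From this alone it computes a probability vector $p_t$ on $[n]$.
\item The adversary picks $\ell_t\in[0,1]^n$, and the learner pays $\langle p_t,\ell_t\rangle$.
\end{enumerate}
\end{algorithm}

The regret and its minimax value are
\[
R_T:=\sum_{t=1}^T\langle p_t,\ell_t\rangle-\min_{i\in[n]}\sum_{t=1}^T\ell_{t,i},
\qquad V_T(G,n):=\inf_{G\text{-algorithms}}\ \sup_{\ell_1,\dots,\ell_T}R_T.
\]
We may let all rounds share a random seed. Indeed, replacing each $p_t$ by its expectation over the seed gives a deterministic $G$-algorithm. On each fixed loss sequence, its regret equals the expected regret of the randomized one.

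We use two standard facts about learners with perfect memory~\cite[Sections~2.2 and~3.7]{CBL06}.
\begin{enumerate}
\item[(F1)] MWU on $M$ experts \emph{tuned to $h$}, that is, with learning rate $\sqrt{8\ln M/h}$, has regret at most $\sqrt{h\ln M/2}$ after any number of rounds up to $h$.
\item[(F2)] If the losses of $M$ experts over $h$ rounds are independent fair bits, all algorithms have the same expected regret $v(h,M)$, and $\lim_{M\to\infty}\lim_{h\to\infty}v(h,M)/\sqrt{h\ln M/2}=1$.
\end{enumerate}

\section{Lower Bounds From Decoy Experts}

Separate games played on disjoint sets of rounds can always be combined into one game, by taking the product of their sets of experts. The next theorem shows that, against a forgetful learner, only products along cliques are needed.

\begin{theorem}\label{thm:decoy}
Let $(Q_j)$ be a finite family of disjoint subsets of $[T]$. Let $\Gamma$ be a graph on the indices in which distinct $j,j'$ are adjacent whenever $G$ has an edge between $Q_j$ and $Q_{j'}$. For each $j$, let $X^j\in[0,1]^{Q_j\times[M_j]}$ be a random loss matrix against which every algorithm with perfect memory has expected regret at least $v_j$. If
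\begin{equation}\label{eq:count}
n\ge\sum_{C\text{ clique of }\Gamma}\ \prod_{j\in C}(M_j-1),
\end{equation}
then $V_T(G,n)\ge\sum_jv_j$.
\end{theorem}

\begin{proof}
Draw the $X^j$ independently, and let $z_j^*$ be the first column of $X^j$ of least total loss. Create an expert $(C,z)$ for each clique $C$ of $\Gamma$ and each $z\in\prod_{j\in C}([M_j]\setminus\{z_j^*\})$. Its losses on $Q_j$ are
\[
\begin{cases}
\text{column }z_j\text{ of }X^j&\text{if }j\in C,\\
\text{column }z_j^*\text{ of }X^j&\text{if }j\notin C\text{ and }C\cup\{j\}\text{ is a clique},\\
\text{all ones}&\text{otherwise.}
\end{cases}
\]
By~\eqref{eq:count} there are at most $n$ such experts. Bring their number up to $n$ with experts that lose $1$ throughout $\bigcup_jQ_j$. Outside $\bigcup_jQ_j$, all losses are $0$. Finally, order the experts uniformly at random.

The expert with $C=\emptyset$ follows the best column on every $Q_j$. It therefore suffices to show that the expected loss of a $G$-algorithm on $Q_j$ exceeds that of column $z_j^*$ by at least $v_j$.

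Fix $j$ and condition on all $X^{j'}$ with $j'\ne j$. Let $Y$ be the union of the $Q_{j'}$ with $j'$ adjacent to $j$. The decisions on $Q_j$ depend only on the losses on $Y$ and the earlier losses on $Q_j$.

For each expert $(C,z)$ such that $j\notin C$ and $C\cup\{j\}$ is a clique, form a \emph{family} consisting of $(C,z)$ and its $M_j-1$ extensions to $C\cup\{j\}$. On $Q_j$, a family displays each column of $X^j$ exactly once. On $Y$, its members are identical. To see this, let $j'$ be adjacent to $j$. If $j'\in C$, all members follow column $z_{j'}$. If $j'\notin C$, then $C\cup\{j'\}$ is a clique if and only if $C\cup\{j,j'\}$ is, so all members fall under the same case. Every expert outside the families loses $1$ throughout $Q_j$.

Thus, restricted to $Y\cup Q_j$, the multiset of experts consists of
\begin{itemize}\setlength{\itemsep}{0pt}
\item for each family and each $c\in[M_j]$, a fixed vector on $Y$ together with column $c$ of $X^j$;
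\item some further fixed vectors on $Y$, each together with all ones on $Q_j$.
\end{itemize}
This list does not refer to $z_j^*$. Applying to it a uniform permutation independent of $X^j$ reproduces the conditional law of the losses on $Y\cup Q_j$.

A player with perfect memory who faces $X^j$ can therefore draw the permutation, build these losses row by row, and run the $G$-algorithm on the rounds of $Q_j$. It moves the mass of each family member to the corresponding column and all other mass to column $1$, which does not increase the loss. This player has expected regret at least $v_j$, as required.
\end{proof}

\section{Forgetting the Oldest Rounds}\label{sec:old}

Fix an integer $k\ge2$ and put $H:=\delta^{-1/k}$. For each integer $b$ define the sets of rounds
\[
P_b:=\{s\ge1: H^b\le s<H^{b+1}\},\qquad I_b:=P_{b-k+1}\cup\dots\cup P_b.
\]
Empty sets are ignored. Instance $b$ runs MWU over the $n$ experts on $I_b$, tuned to $|I_b|$. On each block $P_b$ we start a fresh master. It is MWU over the $k$ instances $b,\dots,b+k-1$, tuned to $|P_b|$, and we play its mixture of their predictions.

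The decision at $t\in P_b$ uses only rounds $s\ge H^{b-k+1}=\delta H^{b+1}>\delta t$, so this is a $G_\delta$-algorithm. Lemma~\ref{lem:sum} bounds the sums that arise in its analysis, and Lemma~\ref{lem:oldupper} bounds its regret. We then match this bound using Theorem~\ref{thm:decoy}.

\begin{lemma}\label{lem:sum}
Let $\theta\in(0,1)$ and $X>0$. If $T_0\ge T_1\ge\dots\ge0$ and $T_a\le\theta^aX$ for all $a$, then $\sum_{a\ge0}\sqrt{T_a-T_{a+1}}\le\kappa(\theta)\sqrt X$.
\end{lemma}

\begin{proof}
Summation by parts gives
\[
\sum_{a\ge0}\theta^{-a/2}(T_a-T_{a+1})=T_0+(1-\sqrt\theta)\sum_{a\ge1}\theta^{-a/2}T_a\le(1+\sqrt\theta)X.
\]
Now apply the Cauchy--Schwarz inequality and $\sum_{a\ge0}\theta^{a/2}=1/(1-\sqrt\theta)$.
\end{proof}

\begin{lemma}\label{lem:oldupper}
For every $t\ge1$, $\ R_t\le\bigl(\kappa(\delta)\sqrt{\ln n}+\kappa(1/H)\sqrt{\ln k}\bigr)\sqrt{Ht/2}$.
\end{lemma}

\begin{proof}
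Let $t\in P_b$ and $X:=H^{b+1}\le Ht$. The sets $I_b,I_{b-k},I_{b-2k},\dots$ partition the rounds below $X$. On each block, compare the master with the instance from this list that covers the block. Then compare each of these instances with the best expert at time $t$. By (F1),
\[
R_t\le\sum_{a\ge0}\sqrt{|I_{b-ak}|\ln n/2}+\sum_{a\ge0}\sqrt{|P_{b-a}|\ln k/2}.
\]
Apply Lemma~\ref{lem:sum}, with $T_a$ the number of positive integers below $\theta^aX$. Take $\theta=\delta$ for the first sum and $\theta=1/H$ for the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:old}]
We have $\sqrt H=1+O(1/k)$ and $\kappa(1/H)=O(\sqrt k)$. Lemma~\ref{lem:oldupper} therefore gives the factor $\kappa(\delta)+O\bigl(1/k+\sqrt{k\ln k/\ln n}\bigr)$. For large $n$, the choice $k=\lceil(\ln n/\ln\ln n)^{1/3}\rceil$ proves the upper bound.

For the lower bound fix any $k\ge2$, and put $\sigma:=\delta^{1/k}$ and $\varepsilon:=(1-\sigma)/(1-\delta)$. For $0\le j<k^2$, let $Q_j$ be the set of rounds in $(\sigma^{j+1}T,\sigma^jT]$. There is no edge between $Q_j$ and $Q_{j'}$ if $|j-j'|>k$, so we let $\Gamma$ join indices at distance at most $k$.

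Put $c_j:=\varepsilon\sigma^{j\bmod k}$. Any $k$ consecutive $c_j$ sum to $1$, and each is at most $\varepsilon$. Hence $\sum_{j\in C}c_j\le1+\varepsilon$ for every clique $C$. For $n\ge2^{k^2}$ set
\[
M_j:=\bigl\lceil(2^{-k^2}n)^{c_j/(1+\varepsilon)}\bigr\rceil.
\]
Each of the at most $2^{k^2}$ terms in~\eqref{eq:count} is at most $2^{-k^2}n$. So Theorem~\ref{thm:decoy}, applied to matrices of fair bits, gives $V_T(G_\delta,n)\ge\sum_jv(|Q_j|,M_j)$.

Now $|Q_j|/T\to(1-\sigma)\sigma^j=(1-\delta)\delta^{\lfloor j/k\rfloor}c_j$ as $T\to\infty$, and $\ln M_j/\ln n\to c_j/(1+\varepsilon)$ as $n\to\infty$. By (F2), the iterated lower limit in the theorem is at least
\[
\sqrt{\frac{1-\delta}{1+\varepsilon}}\sum_{j=0}^{k^2-1}\delta^{\lfloor j/k\rfloor/2}c_j
=\sqrt{\frac{1-\delta}{1+\varepsilon}}\sum_{a=0}^{k-1}\delta^{a/2}
=\kappa(\delta)\,\frac{1-\delta^{k/2}}{\sqrt{1+\varepsilon}}.
\]
Let $k\to\infty$, so that $\varepsilon\to0$.
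\end{proof}

\section{Forgetting Scattered Rounds}\label{sec:random}

We first construct an algorithm for a known horizon $T$, assumed large in terms of $\delta$ only. Put $\rho:=1-\delta=e^{-\lambda}$ and
\begin{gather*}
\eta:=T^{0.01},\qquad D:=T^{0.04},\qquad\gamma:=T^{-0.17},\qquad\beta:=T^{0.41},\\
d:=\lfloor(\ln D)/\lambda\rfloor-1,\qquad L:=\lfloor T^{0.9}\rfloor,\qquad K:=\lceil T^{0.05}\rceil.
\end{gather*}
Then $\rho^{-(d+1)}\le D$. Until the final proof we assume
\begin{equation}\label{eq:n}
\lambda\ln n\le0.016\,(\ln T)^2.
\end{equation}
Since $\lambda d\ln\beta=(0.0164-o(1))(\ln T)^2$, this implies $n\le\beta^d$.

Let $\cB_j$ be the family of subsets of $[T]$ of size at most $j$. For $B\subseteq[T]$ and $r\in[-1,1]^T$ define
\[
f_B(s):=\rho^{-|B|}\,\mathbf 1\{s\sim b\text{ for all }b\in B\},\qquad\mu_B(r):=\frac1T\sum_{s=1}^Tr_sf_B(s).
\]
Note that $f_\emptyset=1$, and that $0\le f_B\le D$ for $B\in\cB_{d+1}$. With $N:=n|\cB_d|$, let
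\[
Z_j(r):=\frac1N\sum_{B\in\cB_j}e^{\eta\mu_B(r)},\qquad u_j(r):=\frac{Z_j(r)}{1+Z_j(r)}\qquad(0\le j\le d+1).
\]

A \emph{state} is a tuple $(r^1,\dots,r^n)$ of vectors in $[-1,1]^T$. Let $\Omega$ consist of a blank symbol $\bot$ and all triples $(i,j,B)$ with $i\in[n]$, $0\le j\le d$ and $B\in\cB_j$. A state determines weights on $\Omega$ by
\begin{equation}\label{eq:w}
w(\bot):=1,\qquad w(i,j,B):=\beta^{-j}\,\frac{e^{\eta\mu_B(r^i)}/N}{1+Z_j(r^i)}.
\end{equation}
Their total is
\[
W=1+\sum_{i=1}^n\sum_{j=0}^d\beta^{-j}u_j(r^i),
\]
and we put $q:=w/W$. For a round $t$, define $Z_j^t$, $u_j^t$, $w^t$ and $q^t$ by the same formulas, with every $\mu_B$ replaced by $\mu_{B\cup\{t\}}$. \emph{These quantities depend only on the coordinates $r^i_s$ with $s\sim t$.}

We draw from these distributions by correlated sampling~\cite{Bro97,KT02,Hol09}. A seed $\xi$ is an infinite sequence of independent uniform points $(x,y)\in\Omega\times[0,1]$, and $\mathsf S(q,\xi)$ is the first $x$ with $y<q(x)$. It has law $q$. For two distributions $q,q'$, the outputs agree if the first point below $\max(q,q')$ also lies below $\min(q,q')$. Hence
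\begin{equation}\label{eq:cs}
\Pr[\mathsf S(q,\xi)\ne\mathsf S(q',\xi)]\le\|q-q'\|_1.
\end{equation}

Split $[T]$ into $m:=\lceil T/L\rceil\le2T/L$ consecutive blocks of length at most $L$. Algorithm~\ref{alg:ref} is the reference algorithm.

\begin{algorithm}[ht]
\caption{Reference Algorithm with Perfect Memory}\label{alg:ref}
\vspace{3pt}
\textbf{Randomness:} independent seeds $\xi_{b,k}$ and uniform $U_{b,k}\in[0,1]$, for $b\in[m]$ and $k\in[K]$.\\
\textbf{Initialization:} $r^i:=0$ for all $i\in[n]$.\\
\textbf{for} each block $b=1,\dots,m$ \textbf{do}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Compute $q$ from the current state, and form the list $\mathsf S(q,\xi_{b,1}),\dots,\mathsf S(q,\xi_{b,K})$.
\item A round $s$ of the block \emph{accepts} entry $k$ if that entry is a triple $(i,j,B)$ and $U_{b,k}<f_B(s)/D$. Play the expert $A_s$ named in the first accepted entry, or $A_s:=1$ if there is none.
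\item At the end of the block, set $r^i_s:=\ell_{s,A_s}-\ell_{s,i}$ for all $i$ and all $s$ in the block.
\end{enumerate}
\end{algorithm}

Our actual algorithm is the \emph{replay algorithm}. In round $t$ it reruns Algorithm~\ref{alg:ref} from the start, with the same randomness, using $q^t$ in place of $q$ in every block. It stops when it has formed the list for the block containing $t$, and plays the resulting $A_t$. This rerun needs only the coordinates $r^i_s$ with $s\sim t$ in earlier blocks, which it computes from its own lists and from $\ell_s$. So it is a $G$-algorithm with a shared seed.

The analysis has four steps. Lemma~\ref{lem:ref} bounds the regret of the reference algorithm on any graph. Lemma~\ref{lem:sampler} shows that, in a random graph, no vector misleads many rounds. Lemma~\ref{lem:agree} deduces that $q^t$ is close to $q$ for most $t$, even though the experts together may mislead every round. Lemma~\ref{lem:replay} transfers the regret bound to the replay algorithm.

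\begin{lemma}\label{lem:ref}
On every loss sequence, Algorithm~\ref{alg:ref} satisfies $\E R_T\le(\ln N+3e^4)\,T/\eta$.
\end{lemma}

\begin{proof}
Consider the potential
\[
\Phi:=1+\sum_{i=1}^n\sum_{j=0}^d\beta^{-j}\ln\bigl(1+Z_j(r^i)\bigr).
\]
Since $\ln(1+z)\ge z/(1+z)$, we have $\Phi\ge W$. Initially $Z_j\le1/n$ for $j\le d$, so $\Phi\le3$.

Condition on the run up to the start of a block. Let $\Phi'$ be the potential at the end of the block. During the block, $\eta\mu_B(r^i)$ changes by
\[
x_{i,B}:=\frac\eta T\sum_{s\text{ in the block}}f_B(s)(\ell_{s,A_s}-\ell_{s,i}),
\qquad\text{where}\quad x_{i,B}^2\le\Bigl(\frac{\eta DL}T\Bigr)^2\le\frac LT\le1.
\]
Using $\ln\frac{1+z'}{1+z}\le\frac{z'-z}{1+z}$, and $e^x-1\le x+x^2$ for $|x|\le1$, we get
\begin{equation}\label{eq:step}
\Phi'-\Phi\le\sum_{i,j,B}w(i,j,B)\bigl(e^{x_{i,B}}-1\bigr)\le\sum_{i,j,B}w(i,j,B)\,x_{i,B}+\frac{WL}T.
\end{equation}

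Fix a round $s$ of the block. It accepts each entry independently with probability
\[
a:=\frac1{WD}\sum_{i,j,B}w(i,j,B)f_B(s).
\]
Suppose $a>0$. Let $\bar\ell$ be the mean of $\ell_{s,i}$ under the distribution on triples proportional to $w(i,j,B)f_B(s)$. Given that some entry is accepted, the first accepted entry has this distribution. Hence $\E\ell_{s,A_s}-\bar\ell\le(1-a)^K$, and
\[
\E\sum_{i,j,B}w(i,j,B)f_B(s)(\ell_{s,A_s}-\ell_{s,i})=WDa\,(\E\ell_{s,A_s}-\bar\ell)\le WDa(1-a)^K\le\frac{WD}K\le\frac W\eta.
\]
If $a=0$, the left side is zero. Summing over $s$ shows that the sum on the right of~\eqref{eq:step} has expectation at most $WL/T$. Thus $\E\Phi'\le(1+2L/T)\Phi$, and the final potential has expectation at most $3e^4$.

At the end, $\Phi\ge\ln Z_0(r^i)=\frac\eta T\sum_sr^i_s-\ln N$ for every $i$. Since $R_T=\max_i\sum_sr^i_s$, the claim follows.
\end{proof}

The set of rounds \emph{misled} by a vector $r$ is
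\[
J(r):=\bigl\{t\in[T]:|\mu_{B\cup\{t\}}(r)-\mu_B(r)|>\gamma\text{ for some }B\in\cB_d\bigr\}.
\]
Call a graph on $[T]$ \emph{good} if $|J(r)|\le T^{0.43}$ for every $r\in[-1,1]^T$. This property does not involve $n$.

\begin{lemma}\label{lem:sampler}
The random graph on $[T]$ with edge probability $\rho$ is good with probability at least $1-e^{-T}$.
\end{lemma}

\begin{proof}
Let $h:=\lceil4D^2/\gamma^2\rceil=\lceil4T^{0.42}\rceil$. Since $d=O(\ln T)$, we have $(2d+1)h\le T^{0.43}$.

Suppose $|J(r)|>T^{0.43}$, and choose a witness $B_t\in\cB_d$ for each $t\in J(r)$. Necessarily $t\notin B_t$. Form an auxiliary graph on $J(r)$ by joining each $t$ to the members of $B_t\cap J(r)$. Its average degree is at most $2d$, so by Tur\'an's theorem it has an independent set $S$ of size $h$. Then $B_t\cap S=\emptyset$ for all $t\in S$. For suitable signs $\epsilon_t$,
\begin{equation}\label{eq:bad}
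\sum_{t\in S}\sum_{s=1}^T\epsilon_t\,r_s\,f_{B_t}(s)\Bigl(\frac{\mathbf 1\{s\sim t\}}\rho-1\Bigr)>h\gamma T.
\end{equation}
The left side is linear in $r$, so~\eqref{eq:bad} also holds for some $r\in\{-1,1\}^T$.

We now fix $S$, sets $B_t$ disjoint from $S$, the signs, and $r\in\{-1,1\}^T$, and bound the probability of~\eqref{eq:bad}. The terms with $s\in S$ contribute at most $h^2D\le h\gamma T/2$. Condition on all edges with no endpoint in $S$. This determines $f_{B_t}(s)$ for $s\notin S$. The remaining terms, at most $hT$ in number, involve distinct pairs $\{s,t\}$. They are therefore independent and centered, and each ranges over an interval of length at most $D$. By Hoeffding's inequality, their sum exceeds $h\gamma T/2$ with probability at most
\[
\exp\Bigl(-\frac{2(h\gamma T/2)^2}{hTD^2}\Bigr)\le e^{-2T}.
\]
There are at most $2^T\bigl(2T(T+1)^d\bigr)^h=2^Te^{o(T)}$ choices of the fixed data. A union bound finishes the proof.
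\end{proof}

\begin{lemma}\label{lem:agree}
If the graph is good, then every state satisfies $\sum_{t=1}^T\|q^t-q\|_1\le18\,T^{0.84}$.
\end{lemma}

\begin{proof}
Let $e(i,t):=\sum_{j,B}|w^t(i,j,B)-w(i,j,B)|$, so that $\|w^t-w\|_1=\sum_ie(i,t)$.

If $t\notin J(r^i)$, the numerator and the denominator in~\eqref{eq:w} each change by a factor in $[e^{-\eta\gamma},e^{\eta\gamma}]$. So $|w^t(i,j,B)-w(i,j,B)|\le4\eta\gamma\,w(i,j,B)$. Such pairs $(i,t)$ contribute at most $4\eta\gamma TW=4T^{0.84}W$ to $\sum_{i,t}e(i,t)$.

For the other pairs we use the next level. The map $B\mapsto B\cup\{t\}$ sends $\cB_j$ into $\cB_{j+1}$ and is at most two-to-one. Hence $Z_j^t\le2Z_{j+1}$, and so $u_j^t\le2u_{j+1}$. This gives a bound that does not depend on $t$:
\[
e(i,t)\le\sum_{j=0}^d\beta^{-j}\bigl(u_j(r^i)+u_j^t(r^i)\bigr)\le\sum_{j=0}^d\beta^{-j}\bigl(u_j(r^i)+2u_{j+1}(r^i)\bigr)=:E_i.
\]
Since $u_{d+1}\le1$ and $n\beta^{-d}\le1\le W$,
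\[
\sum_{i=1}^nE_i\le W+2\beta W+2n\beta^{-d}\le5\beta W.
\]
Each $J(r^i)$ has at most $T^{0.43}$ elements. So the pairs with $t\in J(r^i)$ contribute at most $5\beta T^{0.43}W=5T^{0.84}W$.

Altogether $\sum_t\|w^t-w\|_1\le9T^{0.84}W$. Normalizing gives $\|q^t-q\|_1\le2\|w^t-w\|_1/W$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:replay}
If the graph is good and~\eqref{eq:n} holds, there is a deterministic $G$-algorithm with $R_\tau=O\bigl(T^{0.99}(\ln T)^2\bigr)$ for every $\tau\le T$ and every loss sequence.
\end{lemma}

\begin{proof}
Fix the losses. Let $q_b$ and $q_b^t$ both be computed from the state of the \emph{reference} run at the start of block $b$. Say that round $t$ \emph{fails} if $\mathsf S(q_b^t,\xi_{b,k})\ne\mathsf S(q_b,\xi_{b,k})$ for some $b$ and $k$.

If $t$ does not fail, its rerun produces the same lists as the reference run. This follows by induction on $b$. If the earlier lists agree, then so do the earlier choices $A_s$ and the coordinates $r^i_s$ with $s\sim t$. The rerun therefore samples from $q_b^t$ in block $b$, and obtains the reference list. In particular, the two algorithms play the same expert in round $t$.

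The seeds of block $b$ are independent of the reference state at the start of that block. By~\eqref{eq:cs} and Lemma~\ref{lem:agree}, the expected number of failing rounds is at most
\[
K\sum_{b=1}^m\E\sum_{t=1}^T\|q_b^t-q_b\|_1\le18\,mK\,T^{0.84}=O(T^{0.99}).
\]
Each failure adds at most $1$ to the regret. Also $\ln N\le\ln n+d\ln(T+1)=O((\ln T)^2)$. By Lemma~\ref{lem:ref}, the replay algorithm has $\E R_T=O(T^{0.99}(\ln T)^2)$. Averaging over the shared randomness makes it deterministic. For $\tau<T$, apply the bound to the sequence in which all losses after round $\tau$ are replaced by zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Apply Theorem~\ref{thm:decoy} with $Q_j=\{j\}$ for $j\in[T]$, with $\Gamma$ the subgraph of $G$ induced on $[T]$, and with $M_j=M:=\lceil\ln T\rceil$. Let $X^j$ be a single row with a $0$ in a uniformly random position and $1$ elsewhere. Then $v_j=1-1/M\ge1-1/\ln T$.

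It remains to check~\eqref{eq:count}. Put $y:=\ln(TM)+\lambda/2$. The expectation over $G$ of the right side of~\eqref{eq:count} is at most
\[
\sum_{k\ge0}\frac{(TM)^k}{k!}\,e^{-\lambda k(k-1)/2}=\sum_{k\ge0}\frac{e^{ky-\lambda k^2/2}}{k!}\le e^{1+y^2/(2\lambda)}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely the right side of~\eqref{eq:count} is, for all large $T$, at most
\[
T^2e^{y^2/(2\lambda)}=\exp\Bigl((1+o(1))\frac{(\ln T)^2}{2\lambda}\Bigr).
\]
The hypothesis of (i) says that $n\ge\exp((\ln T)^2/\lambda)$, so~\eqref{eq:count} holds once $T$ is large.

(ii) Divide time into epochs $[T,2T)$, for $T=1,2,4,\dots$. By Lemma~\ref{lem:sampler} and the Borel--Cantelli lemma, almost surely all but finitely many epochs induce good graphs. On each epoch to which Lemma~\ref{lem:replay} applies, run its algorithm on the induced graph. On the other epochs play expert $1$.

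Let $t\ge\exp(8\sqrt{\lambda\ln n})$. The epochs of length $T<t^{0.99}$ contain fewer than $2t^{0.99}$ rounds in total. Every other epoch satisfies~\eqref{eq:n}, because
\[
\lambda\ln n\le\frac{(\ln t)^2}{64}\le\frac{(\ln T)^2}{64\cdot0.99^2}\le0.016\,(\ln T)^2.
\]
So Lemma~\ref{lem:replay} applies to all of these epochs once $t$ exceeds a threshold depending only on $G$ and $\delta$. The regret at time $t$ is at most the sum of the regrets on the epochs with $T\le t$, the last of them truncated at $t$. Hence $R_t=O(t^{0.99}(\ln t)^2)$, with a constant that does not depend on $n$. This is at most $t^{0.995}$ for all $t\ge t_0$, if $t_0$ is large enough.
\end{proof}

\end{document}
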